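\documentclass[journal,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{\bfseries Theorem}
\newtheorem{lemma}{\bfseries Lemma}
\newtheorem{definition}{\bfseries Definition}
\newtheorem{corollary}{\bfseries Corollary}
\newtheorem{remark}{\bfseries Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Qs}{\mathcal{Q}}
\newcommand{\KL}[2]{D_{KL}(#1\,\|\,#2)}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\allowdisplaybreaks

\begin{document}

\title{A Short Convergence Proof for the Alternating Minimization of
Rate-Distortion-Perception Functions with $f$-Divergence Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Serra, Stavrou and Kountouris that
their Optimal Alternating Minimization (OAM) scheme converges to a point of the
rate-distortion-perception function of a finite-alphabet source. The proof
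covers all non-negative Lagrange multipliers, every positive initial
distribution, and every $f$-divergence, smooth or not, with $f(0)$ finite if
some source letter has probability zero. It rests on one inequality, obtained
by taking the logarithm of the update rule, and needs no optimality conditions,
dual problem or preliminary descent argument. The inequality shows that the
transition matrices themselves converge, and that the Lagrangian is within
$(\log|\X|)/n$ of its minimum after $n$ steps from the uniform distribution on
the alphabet $\X$. The argument extends to the Relaxed Alternating Minimization
(RAM) scheme, provided that its auxiliary distributions are positive and their
errors are summable.
\end{abstract}

\section{Introduction}

The rate-distortion-perception function (RDPF) of Blau and Michaeli
\cite{blau} (see also Matsumoto \cite{matsumoto}) is the least mutual
information between a source and its reconstruction under two requirements.
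The average distortion must be small, and the distribution of the
reconstruction must be close to that of the source. With common randomness, it
is also the least achievable coding rate \cite{theis}. Closed forms are rare,
so the function usually has to be computed.

For finite alphabets and $f$-divergence constraints, Serra, Stavrou and
Kountouris \cite{serra-isit,serra} generalized the Blahut-Arimoto (BA)
algorithm \cite{arimoto,blahut} to this problem. Their central result
\cite[Theorem 2]{serra} states that the distortion, perception and rate of the
resulting Optimal Alternating Minimization (OAM) iterates converge to a point
of the RDPF. This paper gives a simpler proof of that theorem.

\subsection{Related Work}

The proof in \cite[Appendix C]{serra} starts from a Karush-Kuhn-Tucker
characterization of the update and from the partially minimized problem. It
interlaces two auxiliary functionals and compares them with an optimal solution
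written in parametric form. Its conclusion is the convergence of the value of
the Lagrangian; the step from there to the three separate limits is not
written out. The tutorial \cite{tutorial} restates the theorem without proof.

The closest later argument that we know is that of Chen \emph{et al.}
\cite[Section 4.1]{chen}. They treat Kullback-Leibler (KL) perception, for a
scheme in which the multipliers are optimized again at each step. From two
partial-minimization lemmas and a descent lemma they obtain an $O(1/n)$ bound
on the objective. They also treat Wasserstein perception.

Both proofs, and ours, telescope a KL divergence from a fixed solution to the
iterates. This device goes back to Arimoto \cite{arimoto} and Blahut
\cite{blahut}. For the classical rate-distortion function, the $1/n$ bound is
due to Boukris \cite{boukris}, and the subsequence argument that gives
convergence of the iterates is due to Csisz\'ar \cite{csiszar}. The abstract
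form of the method is the five-point property of Csisz\'ar and Tusn\'ady
\cite{ct}, which they derive from a three-point and a four-point property; see
also \cite{leger}. BA algorithms can alternatively be analyzed as Bregman
proximal methods \cite{he}, by means of relative smoothness \cite{bbt}.

\subsection{Contributions}

We work directly with the update formula. Its logarithm, averaged under an
\emph{arbitrary} transition matrix, gives an identity in which the normalizing
constant appears as a fixed additive term. Subtracting the same identity at the
new iterate removes that term, and with it the need for auxiliary functionals.
The tangent inequality for the perception term, which is also used in
\cite{serra}, and data processing then give Lemma~\ref{lem:step}. Convergence
(Theorem~\ref{th:oam}) follows by applying this lemma twice.

The whole proof is in Appendices~\ref{app:step} and~\ref{app:oam}. It does not
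use that either half of an iteration is a minimization, that the objective
decreases, or any description of the optimal solutions. Nor does it invoke the
convergence theorems cited above. Lemma~\ref{lem:step} is an inequality of
five-point type, and the telescoping and subsequence steps are the classical
ones. Our contribution is this direct route to the full theorem, including the
three separate limits.

Three complements, none of which is needed for Theorem~\ref{th:oam}, are also
proved.
\begin{itemize}
\item The implicit OAM update has exactly one solution, provided that the
subgradient may be chosen freely where $f$ is not differentiable
(Lemma~\ref{lem:exist}).
\item The Relaxed Alternating Minimization (RAM) scheme converges when its
auxiliary distributions are positive and have summable errors
(Theorem~\ref{th:ram}).
\item The Lagrangian of the OAM iterates obeys an explicit $1/n$ bound
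(Corollary~\ref{cor:rate}).
\end{itemize}
We do not revisit the inner Newton iteration or the local exponential rates
studied in \cite{serra}.

\subsection{Notation}

The alphabet $\X$ is finite, $p$ is the source distribution, and logarithms are
natural. A vector or matrix is \emph{positive} if all its entries are. We write
$\Qs$ for the compact set of transition matrices $Q(y|x)$, with $y\in\X$ and
rows indexed by the letters $x$ with $p(x)>0$; other rows would play no role.
For $Q\in\Qs$, the joint distribution $p(x)Q(y|x)$ is denoted by $pQ$ and its
output marginal by $q$. Finally, $\ip{a}{b}=\sum_y a(y)b(y)$, and $\partial$
denotes the subdifferential of a convex function.

\section{Preliminaries}

\subsection{The Family of $f$-Divergences}

Let $f:(0,\infty)\to\mathbb{R}$ be convex, with $f(1)=0$ and
$f(0)=\lim_{t\downarrow0}f(t)$. Throughout, we assume that $f(0)<\infty$ if $p$
has a zero component, so that the recursion below has finite exponents (see
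Remark~\ref{rem:zero}). The $f$-divergence is
\[
D_f(p\|q)=\sum_{y}\varphi_y(q(y)),\qquad
\varphi_y(u)=u\,f\!\left(\frac{p(y)}{u}\right),
\]
where $\varphi_y(0)=\lim_{u\downarrow0}\varphi_y(u)$. Each $\varphi_y$ is
convex, finite on $(0,\infty)$, and continuous as a map from $[0,\infty)$ to
$(-\infty,\infty]$.

If $p(y)>0$, the one-sided derivatives of $\varphi_y$ at $u>0$ are
$f(t)-tf'_{\mp}(t)$, where $t=p(y)/u$. Hence
\[
\partial\varphi_y(u)=\{f(t)-t\xi:\ \xi\in\partial f(t)\}.
\]
If $p(y)=0$, then $\partial\varphi_y(u)=\{f(0)\}$. These are the values of the
function $g(p(y),u)$ in \cite{serra}. We call $g\in\mathbb{R}^{\X}$ a
\emph{slope at} a positive distribution $v$ if
$g(y)\in\partial\varphi_y(v(y))$ for all $y$. Such a vector satisfies the
tangent inequality
\begin{equation}\label{eq:tangent}
\ip{g}{q-v}\le D_f(p\|q)-D_f(p\|v)
\end{equation}
for every distribution $q$.

\subsection{Rate-Distortion-Perception Functions}

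Fix a distortion function $d:\X^2\to[0,\infty)$. For $Q\in\Qs$, let $I(Q)$ be
the mutual information of $pQ$, and let
\[
D(Q)=\sum_{x,y}p(x)Q(y|x)d(x,y),\qquad P(Q)=D_f(p\|q).
\]

\begin{definition}[RDPF]
$R(D,P)$ is the minimum of $I(Q)$ over all $Q\in\Qs$ with $D(Q)\le D$ and
$P(Q)\le P$. The level $P=\infty$ imposes no perception constraint.
\end{definition}

For multipliers $s=(s_D,s_P)$ with $s_D,s_P\ge0$, the Lagrangian is
\[
L(Q)=I(Q)+s_DD(Q)+s_PP(Q),
\]
where the last term is $0$ if $s_P=0$. The functions $I$, $D$, $P$ and $L$ are
continuous maps from $\Qs$ to $[0,\infty]$, and they are finite at positive
matrices. So $L$ attains a finite minimum $L^*$. Whenever $L(Q)<\infty$,
\begin{equation}\label{eq:gap}
0\le I(Q)-R(D(Q),P(Q))\le L(Q)-L^*.
\end{equation}
Indeed, $Q$ is feasible at the levels $(D(Q),P(Q))$, and every feasible $Q'$
satisfies $L^*\le L(Q')\le I(Q')+L(Q)-I(Q)$.

\subsection{Alternating Minimization Schemes}

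Let $h^{(0)}$ be a positive distribution on $\X$, and put
$Q^{(0)}(y|x)=h^{(0)}(y)$. The schemes of \cite{serra} have the form
\begin{align}
Q^{(n+1)}(y|x)&=\frac{h^{(n)}(y)\,e^{-s_Dd(x,y)-s_Pg^{(n)}(y)}}{Z^{(n)}(x)},
\label{eq:Q}\\
h^{(n+1)}(y)&=\sum_x p(x)Q^{(n+1)}(y|x),\label{eq:h}
\end{align}
for $n\ge0$, where $Z^{(n)}(x)$ normalizes row $x$. All iterates are positive,
and $h^{(n)}$ is the output marginal of $Q^{(n)}$ for every $n\ge0$.

\begin{definition}[OAM]
An \emph{OAM sequence} is a solution of \eqref{eq:Q}--\eqref{eq:h} in which
each $g^{(n)}$ is a slope at $h^{(n+1)}$.
\end{definition}

The update is implicit, since the slope is taken at the new marginal. For
$s_P=0$ it is the BA update.

\section{Main Results}

We measure the distance from any $Q\in\Qs$ to the $n$-th iterate by
\[
K_n(Q)=\KL{pQ}{pQ^{(n)}},
\]
which is finite and non-negative. The following lemma says that one step
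reduces this distance by at least the amount by which $Q$ improves on the new
iterate.

\begin{lemma}[One-step inequality]\label{lem:step}
Along an OAM sequence, for all $Q\in\Qs$ and $n\ge0$,
\begin{equation}\label{eq:step}
L(Q^{(n+1)})-L(Q)\le K_n(Q)-K_{n+1}(Q).
\end{equation}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:step}.
\end{IEEEproof}

This gives \cite[Theorem 2]{serra}, together with convergence of the iterates.

\begin{theorem}[OAM]\label{th:oam}
Let $s_D,s_P\ge0$ and let $h^{(0)}$ be positive. Along an OAM sequence,
$Q^{(n)}$ converges to a minimizer $Q^*$ of $L$. With $D_s=D(Q^*)$ and
$P_s=P(Q^*)$,
\begin{gather*}
D(Q^{(n)})\to D_s,\qquad P(Q^{(n)})\to P_s,\\
I(Q^{(n)})\to R(D_s,P_s).
\end{gather*}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:oam}.
\end{IEEEproof}

\begin{remark}[On the limit point]
In \cite{serra}, $(D_s,P_s)$ is defined through a pair $(Q,h)$ that minimizes
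$\KL{pQ}{ph}+s_DD(Q)+s_PP(Q)$, where $ph$ is the product distribution. This
expression equals $L(Q)+\KL{q}{h}$, so the two definitions agree. If $L$ has
several minimizers, the limit can depend on $h^{(0)}$. For instance, $s=(0,0)$
gives $Q^{(n)}=Q^{(0)}$ for all $n$. The value $P_s$ is finite when $s_P>0$,
and can be infinite when $s_P=0$.
\end{remark}

\begin{remark}[Letters of probability zero]\label{rem:zero}
Suppose, contrary to our standing assumption, that $p(y)=0$ and $f(0)=\infty$.
If $s_P>0$, the letter $y$ gets weight $e^{-\infty}=0$ in \eqref{eq:Q}, and
every finite perception level forbids it. Deleting all such letters reduces the
problem to one with positive $p$, so nothing is lost. If $s_P=0$, every BA
iterate has infinite perception.
\end{remark}

Theorem~\ref{th:oam} applies to any sequence that solves the implicit
equations. For completeness, we show that there is one.

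\begin{lemma}[Existence of the iterates]\label{lem:exist}
For every positive $h^{(n)}$, exactly one $Q^{(n+1)}\in\Qs$ satisfies
\eqref{eq:Q}--\eqref{eq:h} with some slope $g^{(n)}$ at $h^{(n+1)}$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:exist}.
\end{IEEEproof}

\subsection{RAM Scheme}

The RAM scheme makes the update explicit by taking the slope at an auxiliary
distribution $v^{(n)}$ computed from $h^{(n)}$. Its convergence is stated in
\cite[Theorem 4]{serra} under the hypothesis that $v^{(n)}$ approaches the next
iterate at a linear, that is, geometric, rate. Summable errors are enough.

\begin{theorem}[RAM]\label{th:ram}
Let $s_D,s_P\ge0$ and let $h^{(0)}$ be positive. Suppose that
\eqref{eq:Q}--\eqref{eq:h} hold, where $g^{(n)}$ is a slope at a positive
distribution $v^{(n)}$, and that
\[
\sum_{n\ge0}\|h^{(n+1)}-v^{(n)}\|_1<\infty .
\]
Then the conclusions of Theorem~\ref{th:oam} hold.
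\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:ram}.
\end{IEEEproof}

As in \cite{serra}, the hypothesis concerns the generated sequence. We do not
claim that a particular rule for choosing $v^{(n)}$ satisfies it.

\section{Convergence Rate Analysis}

Since the matrix $Q$ in Lemma~\ref{lem:step} is arbitrary, descent and a global
rate are also consequences of that lemma.

\begin{corollary}\label{cor:rate}
Along an OAM sequence, $L(Q^{(n)})$ is non-increasing and, for $n\ge1$,
\[
L(Q^{(n)})-L^*\le\frac1n\,\max_y\log\frac{1}{h^{(0)}(y)}.
\]
The same bound holds for $I(Q^{(n)})-R(D(Q^{(n)}),P(Q^{(n)}))$. For uniform
$h^{(0)}$ it equals $(\log|\X|)/n$.
\end{corollary}
\begin{IEEEproof}
Taking $Q=Q^{(n)}$ in \eqref{eq:step} gives $L(Q^{(n+1)})\le L(Q^{(n)})$.
Summing the first $n$ instances of \eqref{eq:step} at a minimizer $Q$ therefore
gives $n(L(Q^{(n)})-L^*)\le K_0(Q)$. Since $Q(y|x)\le1$, we have
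$K_0(Q)\le\max_y\log(1/h^{(0)}(y))$. The second bound follows from
\eqref{eq:gap}.
\end{IEEEproof}

\section{Conclusion}

The convergence of the OAM scheme follows from one averaged form of its update
rule. Compared with the classical case $s_P=0$, the perception term costs one
use of the tangent inequality. The same computation yields a $1/n$ bound and
tolerates summable errors in the point at which the tangent is taken.

\appendices

\section{Proof of Lemma~\ref{lem:step}}\label{app:step}

Write $h$, $g$, $Z$ for $h^{(n)}$, $g^{(n)}$, $Z^{(n)}$, and $Q^+$, $h^+$ for
$Q^{(n+1)}$, $h^{(n+1)}$. By \eqref{eq:Q}, wherever $Q(y|x)>0$,
\begin{align*}
\log\frac{Q(y|x)}{Q^+(y|x)}
={}&\log\frac{Q(y|x)}{q(y)}+s_Dd(x,y)+s_Pg(y)\\
&+\log\frac{q(y)}{h(y)}+\log Z(x).
\end{align*}
Averaging under $pQ$ gives
\begin{align*}
K_{n+1}(Q)={}&I(Q)+s_DD(Q)+s_P\ip{g}{q}\\
&+\KL{q}{h}+\sum_xp(x)\log Z(x).
\end{align*}
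The last term does not depend on $Q$, and the left side vanishes at $Q=Q^+$.
Subtract the identity for $Q^+$ from the identity for $Q$. Since
$\ip{g}{q-h^+}\le P(Q)-P(Q^+)$ by \eqref{eq:tangent}, we obtain
\begin{equation}\label{eq:three}
\begin{split}
K_{n+1}(Q)\le{}&L(Q)-L(Q^+)\\
&+\KL{q}{h}-\KL{h^+}{h}.
\end{split}
\end{equation}
Now $\KL{h^+}{h}\ge0$. Also $\KL{q}{h}\le K_n(Q)$ by data processing, because
$q$ and $h$ are the output marginals of $pQ$ and $pQ^{(n)}$. This proves
\eqref{eq:step}.

\section{Proof of Theorem~\ref{th:oam}}\label{app:oam}

Summing \eqref{eq:step} at any minimizer $Q$ of $L$ gives
\[
\sum_{n\ge1}\big(L(Q^{(n)})-L^*\big)\le K_0(Q)<\infty .
\]
The terms are non-negative, so $L(Q^{(n)})\to L^*$.

By compactness, a subsequence of $(Q^{(n)})$ converges to some $Q^*$, and
$L(Q^*)=L^*$ by continuity. At $Q=Q^*$ the left side of \eqref{eq:step} is
non-negative, so $K_n(Q^*)$ is non-increasing. It tends to $0$ along the
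subsequence, and hence along the whole sequence. By Pinsker's inequality,
$Q^{(n)}\to Q^*$.

The three limits follow from the continuity of $D$, $P$ and $I$, since
$I(Q^*)=R(D_s,P_s)$ by \eqref{eq:gap}.

\section{Proof of Lemma~\ref{lem:exist}}\label{app:exist}

Write $h=h^{(n)}$ and $F(Q)=L(Q)+\KL{q}{h}$, that is,
\[
F(Q)=\sum_{x,y}p(x)Q(y|x)\log\frac{Q(y|x)}{h(y)}+s_DD(Q)+s_PP(Q).
\]
For any solution $Q^+$, inequality \eqref{eq:three} reads
$\KL{pQ}{pQ^+}\le F(Q)-F(Q^+)$. So $Q^+$ is the only minimizer of $F$, which
proves uniqueness.

For existence, let $Q$ minimize the continuous function $F$ on $\Qs$. Then
$F(Q)<\infty$. Put $Q_\epsilon(y|x)=(1-\epsilon)Q(y|x)+\epsilon h(y)$. Each
summand of $F$ is convex and is finite at $\epsilon=0$ and $\epsilon=1$, so it
increases by at most a constant times $\epsilon$. A summand with $Q(y|x)=0$
would change by exactly $p(x)h(y)\,\epsilon\log\epsilon$, making
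$F(Q_\epsilon)<F(Q)$ for small $\epsilon$. Hence $Q$ is positive.

Near $Q$, the only constraints are therefore the row sums, and all summands are
finite convex functions. For such functions, subdifferentials add and obey the
chain rule under linear maps \cite[Theorems 23.8 and 23.9]{rockafellar}. Thus
there are a slope $g$ at $q$ and multipliers $\lambda(x)$ with
\[
p(x)\Big[\log\frac{Q(y|x)}{h(y)}+1+s_Dd(x,y)+s_Pg(y)\Big]=\lambda(x)
\]
for all $x,y$. Solving for $Q(y|x)$ gives \eqref{eq:Q}.

\section{Proof of Theorem~\ref{th:ram}}\label{app:ram}

For $s_P=0$ the slopes play no role and Theorem~\ref{th:oam} applies, so let
$s_P>0$. Put $\delta_n=\|h^{(n+1)}-v^{(n)}\|_1$ and
\[
e_n=D_f(p\|h^{(n+1)})-D_f(p\|v^{(n)})-\ip{g^{(n)}}{h^{(n+1)}-v^{(n)}}.
\]
By \eqref{eq:tangent} at $v^{(n)}$, we have $e_n\ge0$ and
\[
\ip{g^{(n)}}{q-h^{(n+1)}}\le P(Q)-P(Q^{(n+1)})+e_n .
\]
So Appendix~\ref{app:step} gives \eqref{eq:step} with $s_Pe_n$ added on the
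right. If $\sum_ne_n<\infty$, then
\[
\widetilde K_n(Q)=K_n(Q)+s_P\sum_{k\ge n}e_k
\]
satisfies \eqref{eq:step} exactly, and $0\le\widetilde K_n-K_n\to0$.
Appendix~\ref{app:oam} then applies with $\widetilde K_n$ in place of $K_n$.
This is the usual quasi-Fej\'er device \cite{combettes}.

To prove that $\sum_ne_n<\infty$, it suffices to find a constant $M$ that
bounds the entries of all slopes at $v^{(n)}$ and $h^{(n+1)}$ in absolute
value. Indeed, for a slope $g'$ at $h^{(n+1)}$, \eqref{eq:tangent} then gives
\[
e_n\le\ip{g'-g^{(n)}}{h^{(n+1)}-v^{(n)}}\le2M\delta_n .
\]
The subgradients of $\varphi_y$ are non-decreasing and are bounded on $[a,1]$
for every $a>0$. They are therefore bounded on $(0,1]$ unless they tend to
$-\infty$ at $0$. Fix a letter $y$ for which they tend to $-\infty$. We need
only show that $\inf_nh^{(n)}(y)>0$, since $\delta_n\to0$ and the positivity of
$v^{(n)}$ then give $\inf_nv^{(n)}(y)>0$ as well.

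Let $m=|\X|$, and for each $n$ choose a letter $z$ with $h^{(n+1)}(z)\ge1/m$.
For large $n$ we have $v^{(n)}(z)\ge1/(2m)$, so $g^{(n)}(z)\ge-C$ with $C$
independent of $n$. Compare \eqref{eq:Q} at $y$ and at $z$, and use
$h^{(n)}(z)\le1$, to get
\[
\frac{Q^{(n+1)}(y|x)}{h^{(n)}(y)}\ge
Q^{(n+1)}(z|x)\,e^{-s_D\max d-s_PC-s_Pg^{(n)}(y)}.
\]
Averaging over $x$ yields
\[
\frac{h^{(n+1)}(y)}{h^{(n)}(y)}\ge
\frac1m\,e^{-s_D\max d-s_PC-s_Pg^{(n)}(y)}.
\]
By the choice of $y$, there is $a>0$ such that the right side is at least $1$
whenever $v^{(n)}(y)<2a$. If instead $v^{(n)}(y)\ge2a$, then
$h^{(n+1)}(y)\ge a$ as soon as $\delta_n\le a$. Hence
$h^{(n+1)}(y)\ge\min\{h^{(n)}(y),a\}$ for all large $n$, and
$\inf_nh^{(n)}(y)>0$.

\end{document}
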